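\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mN}{\mathcal{N}}

\begin{document}
\title{Class Saturation in High-Dimensional Sequential Inference for Dirichlet Process Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large the classes of the one-pass clustering algorithms SUGS and ASUGS become when the dimension $d$ is large. The normal-Wishart conditional likelihood has an explicit limit that need not be monotone in the class size, so a growing class can become less attractive than an empty one. For a single Gaussian population this gives a sharp trichotomy: the algorithm returns singletons, one class, or classes of a common size $t_*d$, where $t_*$ solves a scalar equation. In the last case the number of classes grows linearly for exponentially many steps in $d$. For Gaussian mixtures under a weak prior, even one centered on the true covariance, classes saturate at an explicit size $o(d)$. We also give conditions for exact recovery, and show that outside a degenerate case the exact posterior selects one class when the sample size is a large multiple of $d$.
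\end{abstract}

\section{Introduction}\label{sec:intro}
A Dirichlet process mixture model (DPMM) can be fitted in one pass by assigning each observation, on arrival, to an existing class or to a new one. Wang and Dunson \cite{WD} developed this idea as the SUGS algorithm. Tsiligkaridis and Forsythe \cite{TF} added an adaptive concentration parameter to obtain ASUGS, and worked out its recursions for Gaussian classes with unknown mean and covariance. Similar recursions have recently been applied to $768$-dimensional image features \cite{GTH}.

The analysis in \cite{TF} fixes $d$ and lets the sample size $n$ grow. Under assumptions on the predictive density, it bounds the number of classes by a power of $\log n$, and it describes a steady state in which each class has learned its covariance. The MNIST experiment in that paper is far from this state. It has $d=50$ and $n=1000$, and ends with $23$ classes, so the average class has fewer members than there are coordinates. This suggests a question: in high dimension, does a class grow large enough for the steady-state theory to apply, and if not, what determines its size?

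The closest earlier result is due to Chandra, Canale and Dunson \cite{CCD}. For fixed $n$ and $d\to\infty$, they give conditions under which the exact posterior selects either one class or $n$ singletons. Gibbs samplers that remain stuck on many small classes in high dimension are reported in \cite{Celeux}, and sensitivity to the Wishart prior is studied by simulation in \cite{JPL}. The extra posterior classes of \cite{MH} arise in fixed dimension and are a different effect. In supervised learning, it is well known that more data can worsen prediction when the sample size is comparable to $d$, which is called peaking or double descent \cite{RD,HMRT}. We know of no earlier analysis of its effect on sequential clustering.

In this paper, we follow the algorithm for $e^{cd}$ steps and find a third regime that cannot be seen at fixed $n$. A class grows until overfitting of its covariance cancels the benefit of knowing its mean. It then stops growing, and a new class repeats the process. We compute the size at which this happens and the threshold at which the effect disappears. The main difficulty is that the members of a class are selected by the algorithm and are not an independent sample. We handle this by controlling all subsets of the stream at once, combining concentration of spectral statistics \cite{GZ} with a union bound of the kind used for restricted isometries \cite{CT}.

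Section \ref{sec:frame} sets out the algorithm and the data model. Section \ref{sec:lik} gives the limit of the conditional likelihood, and Section \ref{sec:growth} derives the number and sizes of the classes. The exact posterior is treated in Section \ref{sec:post}. Section \ref{sec:num} contains a numerical example, and Section \ref{sec:concl} concludes.

\section{Sequential Inference Framework in High Dimension}\label{sec:frame}
We use the prior of \cite{TF}. The precision matrix of a class is Wishart with $2\delta_0$ degrees of freedom and scale $V_0$. Given the precision, the mean is normal with center $\mu_0$ and $c_0$ times that precision. The algorithm is affine equivariant, so we choose coordinates in which $\mu_0=0$ and $V_0^{-1}=dI$.

Let $S$ be a set of $m\ge0$ indices, and let $Y$ be the matrix with columns $y_j$, $j\in S$. Put $P=I_m-\mathbf 1\mathbf 1^T/(c_0+m)$. The recursive updates produce $\hat\mu_S=Y\mathbf 1/(c_0+m)$ and
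\begin{equation}\label{eq:Psi}
\Psi_S=dI+YPY^T=dI+c_0\hat\mu_S\hat\mu_S^T+\sum_{j\in S}(y_j-\hat\mu_S)(y_j-\hat\mu_S)^T .
\end{equation}
Define
\[
r_m=\frac{c_0+m}{c_0+m+1},\qquad x_m=\frac{2\delta_0+m+1}{d},\qquad Q_S(y)=(y-\hat\mu_S)^T\Psi_S^{-1}(y-\hat\mu_S).
\]
The conditional likelihood of the class $S$ is the Student density
\begin{equation}\label{eq:L}
L_S(y)=\Big(\frac{r_m}{\pi}\Big)^{d/2}\frac{\Gamma(x_md/2)}{\Gamma((x_m-1)d/2)}\,
\frac{(\det\Psi_S)^{-1/2}}{(1+r_mQ_S(y))^{x_md/2}} .
\end{equation}
Adding an observation is a rank-one update, and
\begin{equation}\label{eq:det}
\det\Psi_{S\cup\{i\}}=(1+r_mQ_S(y_i))\det\Psi_S .
\end{equation}

At step $i$, an existing class $S$ has weight $|S|L_S(y_i)$ and a new class has weight $\alpha_{i-1}L_\emptyset(y_i)$. The label is chosen either greedily or by sampling in proportion to the weights. Our results hold for both rules. We write $k_n$ for the number of classes after $n$ steps.

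\subsection{Concentration Parameter}
We allow any rule depending on the past that satisfies
\begin{equation}\label{eq:alpha}
|\log\alpha_i+\beta d/2|\le b_0(1+\log i)
\end{equation}
for constants $b_0$ and $\beta\in\mathbb R$. The case $\beta=0$ covers a fixed $\alpha$, the finite grid prior of \cite{WD}, and the ASUGS rule $\alpha_i=k_i/(\lambda+\log i)$. Other values of $\beta$ rescale these rules by $e^{-\beta d/2}$.

\subsection{Data Model}
Fix $K\ge1$, $\rho\ge0$ and $c_0>0$. The observations are
\begin{equation}\label{eq:data}
y_i=\mu_{\xi_i}+z_i,\qquad z_i\sim\mN(0,C),\qquad \mu_1,\dots,\mu_K\sim\mN(0,\rho C),
\end{equation}
where $C$ is a covariance matrix and all the Gaussian vectors are independent. The component labels $\xi_i\in\{1,\dots,K\}$ form an arbitrary deterministic sequence. Random labels independent of these vectors are covered by conditioning. The prior on the means is correctly specified when $\rho=1/c_0$.

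As $d\to\infty$, we assume that $2\delta_0\ge d$ and $2\delta_0/d\to\kappa\in[1,\infty)$. The eigenvalues of $C$ stay in a fixed interval $[1/B,B]$, and their empirical distribution converges to a law $H$ with mean $a$.

A statement holds \emph{with overwhelming probability} (w.o.p.) if there is $c>0$ such that, for all large $d$ and with all indices restricted to at most $N=e^{cd}$, it holds with probability at least $1-e^{-cd}$. The constant $c$ depends only on the fixed parameters and tolerances. By decreasing $c$, we may intersect $N^{O(1)}$ such events.

\section{High-Dimensional Limit of Conditional Likelihood}\label{sec:lik}
Define $g=g(t)$ for $t\ge0$ through a parameter $s\ge0$:
\begin{equation}\label{eq:g}
g=\int\frac{x}{1+sx}\,dH(x),\qquad t=s(1+g).
\end{equation}
The map $s\mapsto t$ is an increasing bijection of $[0,\infty)$, and $g(0)=a$. Let
\[
\Phi(t)=\int\log(1+sx)\,dH(x)+t\log(1+g)-sg .
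\]
Then $\Phi(0)=0$, and differentiation gives $\Phi'=\log(1+g)$. Put $\omega(x)=x\log x-(x-1)\log(x-1)$, with $\omega(1)=0$, and $\Lambda=\kappa\log(1+a)-\omega(\kappa)$.

We measure likelihoods by the \emph{loss}
\[
\ell_S(y)=-\tfrac2d\log L_S(y)-\log(2\pi e)-\Lambda .
\]
Stirling's formula applied to (\ref{eq:L}) gives, uniformly in $S$ and $y$,
\begin{equation}\label{eq:loss}
\ell_S(y)=\frac1d\log\det\frac{\Psi_S}{d}+x_m\log(1+r_mQ_S(y))-\log r_m-\omega(x_m)-\Lambda+o(1).
\end{equation}

Two limits describe the loss of a class on an observation from its own component. For a class of bounded size $m$ the limit is
\begin{equation}\label{eq:e}
e_m=\kappa\log\Big(1+\frac1{c_1+m}\Big)-(\kappa-1)\log\Big(1+\frac1{c_0+m}\Big),\qquad c_1=\frac{c_0(1+a)}{1+c_0\rho a}.
\end{equation}
This is the cost of not knowing the mean, and it tends to zero as $m\to\infty$. For a class of size $td$ the limit is the \emph{learning curve}
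\begin{equation}\label{eq:D}
D(t)=\Phi(t)+(\kappa+t)\log(1+g(t))-\omega(\kappa+t)-\Lambda ,
\end{equation}
which starts at $D(0)=0$. For observations from another component we use the lower bounds
\[
f_m=\kappa\log\frac{1+r_m(1+\rho)a}{1+a}-\log r_m,\qquad
D^\times(t)=D(t)+(\kappa+t)\log\Big(1+\frac{\rho g}{1+g}\Big).
\]
Finally, set
\[
D_0=\min_{r_0\le r\le1}\Big[\kappa\log\frac{1+ra}{1+a}-\log r\Big],\qquad D_\infty=\int\log x\,dH(x)-\Lambda .
\]

\begin{lem}\label{lem:shape}
The following hold.
\begin{enumerate}
\item[(i)] If $e_1<e_0$, then the sequence $e_m$ is strictly decreasing.
\item[(ii)] $D(t)>D_\infty$ for $t>0$, and $D(t)\to D_\infty$ as $t\to\infty$. Also $0\ge D_0\ge D_\infty$, and $D_0=D_\infty$ only if $H$ is a point mass and $1\le(\kappa-1)a\le1/r_0$.
\item[(iii)] $D'(t)<0$ for $t\ge\kappa+\frac12$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix A.\end{proof}

Call a pair $(S,i)$ \emph{admissible} if $S$ is a deterministic set not containing $i$, or is a class held by the algorithm just before step $i$.

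\begin{thm}\label{thm:lik}
Fix $\eta>0$ and $T<\infty$, and then a sufficiently large integer $M$. Let $(S,i)$ be admissible, $m=|S|$, $t=m/d$, and let $m'$ be the number of members of $S$ from component $\xi_i$. The following hold w.o.p., uniformly in the pair.
\begin{enumerate}
\item[(a)] If $m\le M$, then $\ell_S(y_i)\ge D_0-\eta$. Moreover, $|\ell_S(y_i)-e_m|\le\eta$ if $m'=m$, and $\ell_S(y_i)\ge f_m-\eta$ if $m'=0$.
\item[(b)] If $M\le m\le Td$, then $\ell_S(y_i)\ge D(t)-\eta$. Moreover, $\ell_S(y_i)\le D(t)+\eta$ if $m'\ge M$.
\item[(c)] Let $S$ be deterministic and contained in one component, with any $m\ge M$. Then $|\ell_S(y_i)-D(t)|\le\eta$ if $m'=m$, and $\ell_S(y_i)\ge D^\times(t)-\eta$ if $m'=0$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendices B and C.\end{proof}

\section{Growth Rate of Number of Classes \& Saturation}\label{sec:growth}
Including the factor $\alpha_{i-1}$, the limiting loss of a new class is
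\[
\theta=e_0+\beta .
\]
We compare it with
\[
e^*=\sup_{m\ge1}e_m,\qquad D^*=\max_{t\ge0}D(t),\qquad f_*=\inf_{m\ge1}f_m,\qquad D_*^\times=\inf_{t\ge0}D^\times(t).
\]
When $K=1$, read $f_1$, $f_*$ and $D_*^\times$ as $+\infty$ in the next theorem.

\begin{thm}\label{thm:main}
Fix a small $\epsilon>0$. The following hold w.o.p., simultaneously for all $n\le e^{cd}$.
\begin{enumerate}
\item[(i)] \emph{Singletons.} If $\min(e_1,f_1)>\theta$, then $k_n=n$.
\item[(ii)] \emph{Saturation.} Suppose $e^*<\theta<\min(D^*,f_*)$. Let $t_*$ be the smallest root of $D(t)=\theta$, and assume $D'(t_*)>0$. Then $0<t_*<\kappa+\frac12$. No class has more than $(t_*+\epsilon)d$ members, and all but at most $K$ classes have more than $(t_*-\epsilon)d$. Hence
\[
\frac{n}{(t_*+\epsilon)d}\le k_n\le\frac{n}{(t_*-\epsilon)d}+K .
\]
If $K=1$, the first $\lfloor(t_*-\epsilon)d\rfloor$ members of each class are consecutive observations.
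\item[(iii)] \emph{Exact recovery.} If $\max(e^*,D^*)<\theta<\min(f_*,D_*^\times)$, then the classes are exactly the true components.
\item[(iv)] \emph{Size bound.} If $D(t)>\theta$ for a fixed $t>0$, then no class has more than $td$ members. No condition on $e^*$ or $f_*$ is needed.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix D.\end{proof}

The function $D$ is analytic and nonconstant on $(0,\infty)$, so the condition $D'(t_*)>0$ excludes at most countably many values of $\theta$. For $K=1$ and $\beta=0$, Lemma \ref{lem:shape}(i) shows that (i)--(iii) cover every case apart from these values and the boundaries $e_1=e_0$ and $e_0=D^*$. In case (ii) the classes then essentially record arrival times. For $K\ge2$, parts (iii) and (iv) show that $\theta=D^*$ is the sharp threshold for exact recovery whenever the other inequalities in (iii) hold.

The concentration parameter enters only through $\beta$. Adapting it as in ASUGS therefore changes neither the regime nor $t_*$. A choice that depends on the dimension can do so.

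\begin{cor}\label{cor:design}
Fix $H$ and $\kappa$. For all sufficiently large $\rho$ and every $c_0$, Theorem \ref{thm:main}(iii) applies for a nonempty open interval of values of $\beta$. If $\kappa>1$ and $c_0=1/\rho$, this interval contains $0$.
\end{cor}
\begin{proof}
We have $e^*\le\kappa\log2$, and $D^*$ does not depend on $\rho$ or $c_0$. Since $r_m\ge\frac12$ for $m\ge1$, we have $f_*\ge\kappa\log\rho-O(1)$. The function $(\kappa+t)g/(1+g)$ is positive and tends to $1$, so it has a lower bound $u_0>0$. Because $x\log(1+y/x)$ increases with $x$, it follows that $D_*^\times\ge D_\infty+\kappa\log(1+\rho u_0/\kappa)$. Thus (iii) allows all $\theta$ between $O(1)$ and $\kappa\log\rho-O(1)$. If $c_0=1/\rho$, then $c_1=c_0$ and $e_0=\log(1+\rho)$.
\end{proof}

\subsection{Weak Priors}
A common choice, used for example in \cite{GTH}, is $2\delta_0=d+1+n_0$ and $V_0^{-1}=n_0\Sigma$ with $n_0$ much smaller than $d$. It makes $\Sigma$ the prior mean of the class covariance. If $\Sigma$ is the true covariance, then in our coordinates each component has covariance $(d/n_0)I$. The next theorem covers this prior for $1\le n_0=o(d)$, with $C=I$ and $h=d/n_0$.

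\begin{thm}\label{thm:weak}
Let $\kappa=1$, $\beta=0$ and $\rho>0$. Replace (\ref{eq:data}) by $y_i=\sqrt h\,(\mu_{\xi_i}+z_i)$, where $h\to\infty$ and $h\le d$. Put
\[
m_*=\frac{d\log(1+\rho)}{2\log h}.
\]
For every $K$, $c_0$ and $\epsilon\in(0,1)$, w.o.p.\ and for all $n\le e^{cd}$, no class has more than $(1+\epsilon)m_*$ members, and all but at most $K$ classes have more than $(1-\epsilon)m_*$.
\end{thm}
\begin{proof}See Appendix E.\end{proof}

Under such a prior, saturation occurs however large $\rho$ is and whatever the value of $c_0$. The case $n_0=1$ has the scaling for which \cite[Corollary 1]{CCD} finds a single posterior class at fixed $n$. The sequential algorithm instead produces classes of size of order $d/\log d$.

\section{Comparison with Exact Posterior}\label{sec:post}
For fixed $\alpha$, the DPMM posterior gives a partition of $\{1,\dots,n\}$ a probability proportional to $\prod_S\alpha\,(|S|-1)!\,p(y_S)$. Here the marginal likelihood $p(y_S)$ is the product of the successive conditional likelihoods, in any order. The posterior is therefore governed by the running average
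\[
\bar D(t)=\frac1t\int_0^tD(v)\,dv,\qquad \bar D(0)=0,
\]
and a temporary rise in $D$ does not stop it from forming a large class.

\begin{thm}\label{thm:post}
Assume (\ref{eq:data}) and $D_0>D_\infty$. Define
\[
b_*=\min\Big(D_0,\ \min_{0\le t\le\kappa+1/2}D(t)\Big),\qquad \tau_0=\inf\{t:\bar D(t)<b_*\}.
\]
Then $\tau_0<\infty$. Suppose $n/d\to\tau\in(\tau_0,\infty)$ and each component supplies at least a fixed positive fraction of the observations. Then, for every $K$ and $\rho$, the posterior probability of the one-class partition tends to $1$ in probability.
\end{thm}
\begin{proof}See Appendix F.\end{proof}

For $K=1$ the posterior is thus correct on data that the sequential algorithm fragments. For $K\ge2$ the comparison can go the other way. If $H$ is not a point mass, $\kappa>1$, and $\rho=1/c_0$ is large, then unmodified ASUGS recovers the components exactly by Corollary \ref{cor:design}, while the posterior merges all of them.

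\section{Numerical Example}\label{sec:num}
For $C=aI$ the learning curve is elementary. For $0<g\le a$,
\[
t=(1+g)\Big(\frac1g-\frac1a\Big),\qquad
D=\log\frac ag-1+\frac ga+(\kappa+2t)\log(1+g)-\omega(\kappa+t)-\Lambda .
\]
Take $K=1$, $\kappa=1$, $\beta=0$ and $\rho=1/c_0$, so that $\theta=\log(1+1/c_0)$. Then $a$ is the factor by which the initial covariance $V_0^{-1}/(2\delta_0)$ underestimates the true one. The following values are evaluations of these formulas, not simulations.
\begin{center}
\begin{tabular}{c|c|c|c}
$a$ & $D^*$ & $c_0=1$ ($\theta\approx0.69$) & $c_0=0.1$ ($\theta\approx2.40$)\\ \hline
$10$ & $0.75$ & classes of size $0.62\,d$ & one class\\
$100$ & $3.14$ & classes of size $0.14\,d$ & classes of size $0.47\,d$
\end{tabular}
\end{center}

\subsection{Discussion}
These results do not contradict the fixed-dimension bound of \cite{TF}. They show that in the saturation regime, logarithmic growth cannot set in before a time exponential in $d$. We have not determined the best constant $c$ or the behavior after time $e^{cd}$. For $K\ge2$, the separation conditions involving $f_m$ and $D^\times$ are only shown to be sufficient. The MNIST experiment motivated the question, but it uses pruning, merging and non-Gaussian data, so we do not claim to explain its class count.

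\section{Conclusion}\label{sec:concl}
In high dimension, the class sizes produced by sequential DPMM inference are determined by an explicit learning curve. When this curve rises above the loss of a new class, classes stop growing before they have learned their covariance, and their number grows linearly for an exponentially long time. This happens under weak priors even when they are centered on the true covariance. When the prior scale is proportional to $d$ and the components are well separated, a suitable exponential rescaling of the concentration parameter gives exact recovery.

\appendix
\section{Appendix A}
\begin{proof}[Proof of Lemma \ref{lem:shape}]
(i) Regard $m\ge0$ as real. The derivative of (\ref{eq:e}) has the sign of
\[
(\kappa-1)\frac{(c_1+m)(c_1+m+1)}{(c_0+m)(c_0+m+1)}-\kappa .
\]
This is negative if $c_1\le c_0$, and nonincreasing in $m$ otherwise. If $e_1<e_0$, it is negative somewhere in $(0,1)$, and hence on $[1,\infty)$.

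(ii) As $t\to\infty$, we have $s/t\to1$ and $tg\to1$. Therefore $\Phi(t)-\log t\to\int\log x\,dH$. Since $\omega(\kappa+t)-\log t\to1$, we get $D(t)\to D_\infty$.

For $x\ge1$ and $y>0$, the weighted AM--GM inequality gives
\begin{equation}\label{eq:amgm}
x\log(1+y)-\omega(x)\ge\log y,
\end{equation}
with equality only if $(x-1)y=1$. Hence
\[
D(t)-D_\infty\ge\Big[\log g-\int\log\frac{x}{1+sx}\,dH\Big]+s\big[(1+g)\log(1+g)-g\big].
\]
The first term is nonnegative by Jensen's inequality, and the second is positive for $t>0$. Taking $r=1$ shows $D_0\le0$. Applying (\ref{eq:amgm}) with $x=\kappa$ and $y=ra$ gives $D_0\ge\log a-\Lambda\ge D_\infty$, with the stated conditions for equality.

(iii) Let $g_2=\int x^2(1+sx)^{-2}dH\ge g^2$. From (\ref{eq:g}), $-g'(t)=g_2/(1+g-sg_2)$, where the denominator is at least $1$. Put $u=g/(1+g)$, so that $tu=sg<1$. Then $-g'/(1+g)\ge u^2/(1-tu^2)$. With $x=\kappa+t$ and $q=\sqrt{1-1/x}$, differentiating (\ref{eq:D}) gives
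\[
D'(t)\le\log y-\frac{xu^2}{1-tu^2},\qquad y=\frac{q^2}{(1-u)^2}.
\]
We may assume $y>1$. Using $2u-1/x\le xu^2$,
\[
\log y\le\frac{y-1}{\sqrt y}=\frac{2u-u^2-1/x}{q(1-u)}\le\frac{qxu^2}{1-u}.
\]
It remains to check that $qtu^2-u+1-q>0$. The discriminant of this quadratic is negative if $t>\frac x4(1+1/q)$. For $t\ge\kappa+\frac12$ we have $x\ge2$, and
\[
\frac x4\Big(1+\frac1q\Big)<\frac x2+\frac{x}{8(x-1)}\le\frac x2+\frac14\le t .\qedhere
\]
\end{proof}

\section{Appendix B}
We use four standard facts. For the first three, see \cite[Chapters 2 and 6]{W}.
\begin{enumerate}
\item[(F1)] An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $v$ with probability at most $2e^{-v^2/(2L^2)}$.
\item[(F2)] If $x\sim\mN(0,I_d)$, $A$ is symmetric and $0<\epsilon\le1$, then $|x^TAx-\tr A|>\epsilon d\|A\|$ has probability at most $2e^{-d\epsilon^2/8}$.
\item[(F3)] For $m\ge d$, the singular values of a $d\times m$ standard Gaussian matrix lie within $2\sqrt d$ of $\sqrt m$ with probability at least $1-2e^{-d/2}$.
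\item[(F4)] If $Z$ has $m$ independent $\mN(0,C)$ columns and $m/d\to t\in(0,\infty)$, then $\tr[C(dI+ZZ^T)^{-1}]\to g(t)$ almost surely. This is a case of the deterministic equivalent in \cite[Theorem 1]{RM}, which extends \cite{MP}.
\end{enumerate}
The trace in (F4) is bounded by $B$ and differs from $\tr C/d$ by at most $Bm/d$. By a subsequence argument, its expectation is therefore $g(m/d)+o(1)$ uniformly in $0\le m\le Td$.

By (F2) and polarization, for each $\epsilon>0$ we have w.o.p., for all $i,j\le N$,
\begin{equation}\label{eq:gram}
\Big|\frac{z_i^Tz_j}d-a1_{\{i=j\}}\Big|\le\epsilon,\qquad
\Big|\frac{y_i^Ty_j}d-a1_{\{i=j\}}-a\rho1_{\{\xi_i=\xi_j\}}\Big|\le\epsilon .
\end{equation}

\begin{lem}\label{lem:quad}
Fix $b,\epsilon>0$. Let $z\sim\mN(0,C)$ be independent of $(A,w)$, where $0\preceq A\preceq(b/d)I$. Then w.o.p.
\[
-\epsilon\le(z+w)^TA(z+w)-\tr(CA)\le\epsilon+2w^TAw .
\]
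\end{lem}
\begin{proof}
Condition on $(A,w)$ and put $q=w^TAw$. By (F2), $|z^TAz-\tr(CA)|\le\epsilon/2$ w.o.p. The variable $w^TAz$ is centered normal with variance at most $bBq/d$. Thus, w.o.p., $2|w^TAz|\le2\sqrt{\epsilon q/2}\le q+\epsilon/2$.
\end{proof}

The next lemma removes the selection bias.

\begin{lem}\label{lem:unif}
Fix $T,\epsilon>0$. W.o.p., simultaneously for all $S\subset\{1,\dots,N\}$ with $m=|S|\le Td$,
\[
|\tr(C\Psi_S^{-1})-g(m/d)|\le\epsilon,\qquad
\Big|\log\det\frac{\Psi_S}d-d\,\Phi(m/d)\Big|\le\epsilon m+O(\log(1+m)).
\]
\end{lem}
\begin{proof}
The empty set is immediate. For a $d\times m$ matrix $A$, put $R=(I+AA^T)^{-1}$ and
\[
F_1(A)=\tfrac1d\tr(CR),\qquad F_2(A)=\log\det(I+AA^T).
\]
The gradients are $-\frac2dRCRA$ and $2RA$. Since $\|RA\|\le\frac12$, their Frobenius norms are at most $B/\sqrt d$ and $\sqrt m$.

Fix $S$, let $Z$ have columns $z_j$, $j\in S$, and put $A_0=Z/\sqrt d$. As functions of the standard Gaussian matrix $C^{-1/2}Z$, the quantities $F_1(A_0)$ and $F_2(A_0)$ have Lipschitz constants $B^{3/2}/d$ and $\sqrt{Bm/d}$. By (F1) and $m\le Td$, they lie within $\epsilon/4$ and $\epsilon m/4$ of their means, except with probability $4e^{-c'md}$, where $c'=c'(\epsilon,T,B)>0$. There are at most $N^m$ sets of size $m$. The sum of the exceptional probabilities over all $m\ge1$ is thus exponentially small when $\log N\le c'd/2$.

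We have already seen that $\EE F_1(A_0)=g(m/d)+o(1)$. Adding columns one at a time writes $F_2(A_0)$ as a sum of $m$ terms $\log(1+q_j)$, $0\le j<m$. Here $q_j$ is the quadratic form of column $j+1$ in $(dI+Z_jZ_j^T)^{-1}$, and $Z_j$ consists of the first $j$ columns. Uniformly in $j$, $q_j$ has mean $g(j/d)+o(1)$ and variance $o(1)$. Hence $\EE F_2(A_0)=d\Phi(m/d)+o(m)$. W.o.p., for all $S$,
\begin{equation}\label{eq:Z}
|F_1(A_0)-g(m/d)|\le\epsilon/2,\qquad |F_2(A_0)-d\Phi(m/d)|\le\epsilon m .
\end{equation}

By (\ref{eq:Psi}), $\Psi_S/d=I+AA^T$ with $A=YP^{1/2}/\sqrt d$. Since $Y-Z$ has rank at most $K$ and $P^{1/2}-I$ has rank one, $A-A_0$ has rank at most $K+1$. The two resolvents then differ by a matrix of rank at most $2K+2$ and norm at most $1$, so $F_1(A)-F_1(A_0)=O(1/d)$. Interlacing of singular values gives
\begin{equation}\label{eq:inter}
|F_2(A)-F_2(A_0)|\le(K+1)\log\big(1+\max(\|A\|^2,\|A_0\|^2)\big).
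\end{equation}
By (\ref{eq:gram}), both matrices have squared Frobenius norm $O(m)$.
\end{proof}

\section{Appendix C}
\begin{proof}[Proof of Theorem \ref{thm:lik}]
We may enlarge $T$. We choose $T$, then $M$, then the tolerance $\epsilon$ of Appendix B, and finally $c$.

\emph{The quadratic form.} Write $y_i-\hat\mu_S=z_i+w$ with $w=\mu_{\xi_i}-\hat\mu_S$. For an admissible pair, $z_i$ is independent of $(\Psi_S,w)$, and $\Psi_S^{-1}\preceq I/d$. For $m\le Td$, Lemmas \ref{lem:quad} and \ref{lem:unif} give
\begin{equation}\label{eq:Q}
g(t)-2\epsilon\le Q_S(y_i)\le g(t)+2\epsilon+2w^T\Psi_S^{-1}w .
\end{equation}
Let $J\subset S$ be a nonempty set of members from component $\xi_i$, with sample means $\bar y_J$ and $\bar z_J$. Put $v=\bar y_J-\hat\mu_S$. By (\ref{eq:Psi}), $\Psi_S\succeq|J|vv^T$, so $v^T\Psi_S^{-1}v\le1/|J|$. Since $w=v-\bar z_J$,
\begin{equation}\label{eq:w}
w^T\Psi_S^{-1}w\le\frac2{|J|}+2\|\Psi_S^{-1}\|\,|\bar z_J|^2 .
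\end{equation}
If $|J|=M$ and $\epsilon\le a/M$, then (\ref{eq:gram}) bounds the right side by $(2+4a)/M$.

If $S$ is deterministic and $m'=0$, then $y_i\sim\mN(0,(1+\rho)C)$ is independent of the observations in $S$. Applying Lemma \ref{lem:quad} to $y_i/\sqrt{1+\rho}$ gives
\begin{equation}\label{eq:cross}
Q_S(y_i)\ge(1+\rho)\big(\tr(C\Psi_S^{-1})-\epsilon\big).
\end{equation}
A union bound makes (\ref{eq:cross}) simultaneous over all such sets of size at most $M$. It therefore also holds for classes of that size.

\emph{Part (a).} For $m\le M$, the first term of (\ref{eq:loss}) is $o(1)$, $x_m\to\kappa$, and $g(t)\to a$. The two lower bounds follow from (\ref{eq:Q}) and (\ref{eq:cross}).

If $S$ lies in one component, (\ref{eq:gram}) shows that $Y^TY/d$ is entrywise within $\epsilon$ of $aI+a\rho\mathbf 1\mathbf 1^T$. Thus $\det(\Psi_S/d)=\det(I+PY^TY/d)$ is within $O_M(\epsilon)$ of $(1+a)^{m-1}\chi_m$, where
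\[
\chi_m=1+\frac{ac_0(1+m\rho)}{c_0+m}=(1+c_0\rho a)\frac{c_1+m}{c_0+m}.
\]
This includes $m=0$. If $m'=m$, the same applies to $S\cup\{i\}$, and (\ref{eq:det}) gives
\[
1+r_mQ_S(y_i)=(1+a)\chi_{m+1}/\chi_m+O_M(\epsilon).
\]
The claim follows because $\kappa\log(\chi_{m+1}/\chi_m)-\log r_m=e_m$.

\emph{Part (b), and part (c) for $m\le Td$.} Here $1-r_m\le1/M$ and $x_m=\kappa+t+o(1)$. Substitute Lemma \ref{lem:unif} and (\ref{eq:Q})--(\ref{eq:cross}) in (\ref{eq:loss}). This gives each claimed bound with error $O_T(\epsilon+1/M)+o(1)$.

\emph{Part (c) for $m>Td$.} We have
\[
\Psi_S=dI+W+\frac{c_0m}{c_0+m}\bar y_S\bar y_S^T,
\]
where $W$ is Wishart with $m-1$ degrees of freedom and scale $C$. The other two terms have norm $O(d)$ by (\ref{eq:gram}). By (F3), w.o.p.,
\[
(1-\epsilon')mC\preceq\Psi_S\preceq(1+\epsilon')mC,\qquad \epsilon'=b/\sqrt T,
\]
for a constant $b$ independent of $T$. The first term of (\ref{eq:loss}) is then $\log t+\int\log x\,dH+O(\epsilon')$.

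Apply Lemma \ref{lem:quad} with $A=t\Psi_S^{-1}$, for which $\|A\|\le2B/d$ and $\tr(CA)=1+O(\epsilon')$. If $m'=m$, take $J=S$ in (\ref{eq:w}). Since $|\bar z_S|^2\le2Bd/m$ w.o.p., we get $w^TAw=O(1/d)$ and $tQ_S(y_i)=1+O(\epsilon')$. If $m'=0$, the argument for (\ref{eq:cross}) gives $tQ_S(y_i)\ge1+\rho-O(\epsilon')$.

Since $\omega(x_m)=1+\log t+O(1/T)$, the loss is $D_\infty+O(\epsilon')$ in the first case and at least $D_\infty+\rho-O(\epsilon')$ in the second. As $t\to\infty$, $D(t)\to D_\infty$ and $D^\times(t)\to D_\infty+\rho$. Taking $T$ large completes the proof.
\end{proof}

\section{Appendix D}
Define the \emph{score} of an existing class at step $i$ as $\ell_S(y_i)$, and that of the new class as $\ell_\emptyset(y_i)+\beta$.

\begin{lem}\label{lem:select}
For any data and any $\eta>0$, w.o.p.\ the option selected at every step $i\le N$ has a score within $\eta$ of the smallest score.
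\end{lem}
\begin{proof}
By (\ref{eq:alpha}), an option whose score exceeds that of another by $\eta$ has at most $e^{b_0}N^{b_0+1}e^{-\eta d/2}$ times its weight. For small $c$, the greedy rule never selects it. For the sampling rule, sum this bound over at most $N$ options and $N$ steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:lik} at every step $i\le N$ to the empty set, to every class, and to the $K$ deterministic sets $\{j<i:\xi_j=k\}$. These are $O(N^2)$ pairs. The score of a new class is always within $\eta$ of $\theta$. By Lemma \ref{lem:select}, an option is never selected if its limiting lower bound exceeds the limiting upper bound of another option by more than $3\eta$. We take $3\eta$ smaller than each of the finitely many gaps below.

(i) If all classes are singletons, their limiting scores are at least $\min(e_1,f_1)>\theta$. So a new class is opened, and the claim follows by induction.

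(iv) By Theorem \ref{thm:lik}(b), a class of size $\lfloor td\rfloor$ has limiting score at least $D(t)>\theta$ for every observation. It is never selected again.

(iii) Suppose the classes coincide with the components before step $i$. By Theorem \ref{thm:lik}(a) and (c), the class of component $\xi_i$, if present, has limiting score at most $\max(e^*,D^*)<\theta$. Every other existing class has limiting score at least $\min(f_*,D_*^\times)>\theta$. Thus $y_i$ joins the class of its component if there is one, and opens a new class otherwise.

(ii) Since $\theta>e^*\ge0=D(0)$, we have $t_*>0$. Lemma \ref{lem:shape}(iii) and $\theta<D^*$ give $t_*<\kappa+\frac12$. For small $\epsilon$, $D(t_*+\epsilon)>\theta$, so the upper bound on sizes follows from (iv). Put
\[
\theta'=\max\Big(e^*,\ \max_{0\le t\le t_*-\epsilon}D(t)\Big)<\theta .
\]
Because $f_*>\theta$, a class contained in one component and of size less than $M$ never accepts an observation from another component. The first $M$ members of each class therefore come from the component of its founder.

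By Theorem \ref{thm:lik}(a) and (b), a class founded by component $k$ and of size at most $(t_*-\epsilon)d$ has limiting score at most $\theta'$ for every observation from $k$. While such a class exists, component $k$ founds no other class. Since sizes never decrease, there is at most one such class for each $k$.

Now let $K=1$. Choose $\epsilon'<\epsilon$ so that $D>\theta'$ on $[t_*-\epsilon',t_*+\epsilon']$, and apply the preceding argument with $\epsilon'$. While the newest class has at most $(t_*-\epsilon)d$ members, every older class has size within $\epsilon'd$ of $t_*d$. The newest class then has a strictly smaller limiting score than every other option, and receives the next observation.
\end{proof}

\section{Appendix E}
\begin{proof}[Proof of Theorem \ref{thm:weak}]
In this proof put $\theta=\log(1+\rho)$ and $p=\rho/(1+\rho)$. Consider sets with $m\le2m_*=o(d)$, so that $x_m\to1$ uniformly. Adding a common constant to all losses does not affect the algorithm, so we work with $\tilde\ell_S=\ell_S+\Lambda-x_0\log(ah)$. By (\ref{eq:loss}),
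\begin{equation}\label{eq:weak}
\tilde\ell_S(y)=\frac1d\log\det\frac{\Psi_S}d+\frac{m\log h}d+x_m\log\frac{1+r_mQ_S(y)}{ah}-\log r_m+o(1).
\end{equation}
Let $\zeta>0$ be a small tolerance.

\emph{The determinant.} The function $\varphi(u)=\log\det(I+e^uZZ^T/d)$ is convex, with slope at most $m$. By (\ref{eq:inter}) and $h\le d$, we have $\log\det(\Psi_S/d)=\varphi(\log h)+O(\log d)$.

For fixed $u$, (\ref{eq:Z}) applied with covariance $e^uC$ gives $|\varphi(u)-m\log(1+ae^u)|\le\zeta m$ w.o.p., for all sets under consideration. Use this at $u_0$ and $u_0+1$, where $u_0$ is a large constant. Convexity shows that the slope of $\varphi$ is at least $(1-3\zeta)m$ beyond $u_0+1$. Hence $\varphi(\log h)=(1+O(\zeta))m\log h$. The first two terms of (\ref{eq:weak}) therefore sum to $\theta m/m_*+O(\zeta)$.

\emph{The quadratic form.} Since $\Psi_S-dI$ has rank at most $m=o(d)$, we have $\tr(C\Psi_S^{-1})=a+o(1)$. Apply Lemma \ref{lem:quad} to $Q_S(y_i)/h$, with $w=\mu_{\xi_i}-\hat\mu_S/\sqrt h$. Put $q=Q_S(y_i)/(ah)$. As in (\ref{eq:Q})--(\ref{eq:cross}), for $M$ large we obtain w.o.p.:
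\begin{itemize}
\item $q\ge1-\zeta$ always, and $q\le1+\zeta$ if $m'\ge M$;
\item $q\ge1+\rho-\zeta$ if $m\le KM$ and $m'=0$, and $q\le1+\rho+\zeta$ if $m=0$.
\end{itemize}
If $j\in S$ and $\xi_j=\xi_i$, write
\[
y_i-\hat\mu_S=(y_i-py_j)+p(y_j-\hat\mu_S)-(1-p)\hat\mu_S .
\]
By (\ref{eq:Psi}), $Q_S(y_i)^{1/2}\le|y_i-py_j|/\sqrt d+1+c_0^{-1/2}$. Applying (\ref{eq:gram}) to the vectors $y/\sqrt h$ then gives $q\le1+p+\zeta$.

Call a set \emph{small} if $m\le KM$. Substituting in (\ref{eq:weak}), for any $\eta>0$ we have w.o.p., at all steps and for all classes of size at most $2m_*$ and the empty set:
\begin{enumerate}
\item[(1)] $\tilde\ell_S\ge\theta m/m_*-\eta$, and $\tilde\ell_S\le\theta m/m_*+\eta$ if $m'\ge M$;
\item[(2)] $|\tilde\ell_\emptyset-\theta|\le\eta$, and $\tilde\ell_S\ge\theta-\eta$ if $S$ is small and $m'=0$;
\item[(3)] $\tilde\ell_S\le\log(1+p)+\eta$ if $S$ is small and $m'\ge1$.
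\end{enumerate}

\emph{The class sizes.} Take $4\eta<\min(\epsilon\theta,\ \theta-\log(1+p))$. By (1), (2) and Lemma \ref{lem:select}, a class of size $\lfloor(1+\epsilon)m_*\rfloor$ is never selected.

At time $n$, tag each class of size at most $(1-\epsilon)m_*$ with a component. For a small class, use any component represented in it. Otherwise, use a component that supplied at least $M$ of its first $KM$ members.

Suppose two classes have the same tag $k$. Consider the later of the two steps at which they first received a member from $k$. The receiving class was then empty or small, and had $m'=0$, so its loss was at least $\theta-\eta$. The other class was either small with $m'\ge1$, or had $m'\ge M$. Its loss was at most $\max(\log(1+p),(1-\epsilon)\theta)+\eta$. This contradicts Lemma \ref{lem:select}, so at most $K$ classes are tagged.
\end{proof}

\section{Appendix F}
\begin{proof}[Proof of Theorem \ref{thm:post}]
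\emph{The averaged curve.} By Lemma \ref{lem:shape}(ii), $b_*>D_\infty$ and $\bar D(t)\to D_\infty$, so $\tau_0<\infty$. Suppose $\bar D(t)<b_*$. We have $D\ge b_*$ on $[0,\kappa+\frac12]$, and $D$ is strictly decreasing afterwards. So $t$ is the unique minimizer of $D$ on $[0,t]$, which gives $D(t)<\bar D(t)$ and $\bar D'(t)<0$. Thus $\bar D$ is strictly decreasing once it is below $b_*$. For $\tau>\tau_0$ we conclude that
\begin{equation}\label{eq:gap}
\Delta:=\bar D(\tau)-D(\tau)>0,\qquad \bar D(\tau)<D_0,\qquad \bar D(\tau)<\bar D(t)\quad(0\le t<\tau).
\end{equation}

\emph{The cost of a class.} Let $G(S)$ be the sum of the losses incurred when the members of $S$ are added one at a time. It does not depend on their order. The posterior weight of a partition is proportional to $\prod_S\alpha(|S|-1)!\,e^{-dG(S)/2}$. By (\ref{eq:det}) and (\ref{eq:loss}), the sum telescopes:
\[
G(S)=x_{m-1}\log\det\frac{\Psi_S}d+\log\frac{c_0+m}{c_0}-\sum_{j<m}\omega(x_j)-m\Lambda+o(m).
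\]
Similarly, $t\bar D(t)=(\kappa+t)\Phi(t)-\int_0^t\omega(\kappa+v)\,dv-t\Lambda$. Given $\eta>0$, choose $M$ large. Lemma \ref{lem:unif} and Theorem \ref{thm:lik}(a) show that w.o.p., for all nonempty $S\subset[n]=\{1,\dots,n\}$,
\begin{equation}\label{eq:cost}
|G(S)/m-\bar D(m/d)|\le\eta\quad(m\ge M),\qquad G(S)/m\ge D_0-\eta\quad(m<M).
\end{equation}

\emph{Nearly complete classes.} Theorem \ref{thm:lik}(b), with tolerance $\Delta/6$ and $T=2\tau$, fails for a given deterministic pair with probability at most $e^{-c'd}$. Choose $\zeta\in(0,\frac12)$ so small that, for large $d$, the sets $S\subset[n]$ with $|S|\ge(1-\zeta)n$ have three properties. There are at most $e^{c'd/2}$ of them, each contains a fixed positive fraction of every component, and $D(|S|/d)\le D(\tau)+\Delta/6$. Then w.o.p.
\begin{equation}\label{eq:giant}
\ell_S(y_i)\le D(\tau)+\Delta/3\qquad\text{for all such }S\text{ and all }i\in[n]\setminus S .
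\end{equation}

\emph{Comparison of partitions.} By (\ref{eq:gap}),
\[
\Delta':=\min\Big(D_0,\ \min_{0\le t\le(1-\zeta/2)\tau}\bar D(t)\Big)-\bar D(\tau)>0 .
\]
Take $\eta=\Delta'/3$ in (\ref{eq:cost}). Every class of size at most $(1-\zeta)n$ then costs at least $\bar D(\tau)+2\Delta'/3$ per member.

Consider a partition whose largest class has $n-j$ members, with $j\ge1$. If $j>\zeta n$, the last bound applies to all its classes, and its total cost exceeds $G([n])$ by at least $n\Delta'/4$. If $j\le\zeta n$, add the remaining $j$ observations to the largest class one at a time and use (\ref{eq:giant}). The total cost exceeds $G([n])$ by at least $2j\Delta/3$. In both cases the excess is at least $2\gamma j$ for a constant $\gamma>0$.

There are at most $n^{2j}$ such partitions. Each has at most $\max(1,\alpha)^j$ times the prior weight of the one-class partition. The posterior odds against one class are therefore at most
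\[
\sum_{j\ge1}\big(n^2\max(1,\alpha)\,e^{-\gamma d}\big)^j\longrightarrow0 .\qedhere
\]
\end{proof}

\end{document}
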